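# Enforcing Sequence Independent Liftings with Few Linear Pieces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set defined by a single row with bounded continuous and integer variables and variable upper bounds. Given a point and an integer $M$, our algorithm either finds a valid inequality that cuts off the point, or certifies that the point satisfies every sequence independent lifting in which the superadditive function and the value functions of the seed inequality have at most $M$ linear pieces. The algorithm is deterministic, exact, and polynomial in $M$ and the input size. It is not told the seed, the variable fixings, or the superadditive function, and the cut it returns need not be a lifted inequality.

Cover inequalities and generalized flow cover inequalities are admissible seeds. For the flow covers of Shebalov and Klabjan, whose lifting function is NP-hard to compute, the result holds for superadditive functions below an explicit lower bound on the lifting function. It fails without such a restriction unless P = NP. We also treat periodic functions with a given period. For a fixed number of rows, we treat multivariate piecewise linear superadditive functions in randomized quasi-polynomial time.

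## 1 Introduction

Fixed charge models in network design, facility location and production planning tie continuous variables to binary variables through variable upper bounds. Branch-and-cut codes strengthen such models one row at a time. They select a cover, write a simple *seed* inequality on it, and bring in the remaining variables through a superadditive function. This technique is *sequence independent lifting*, see Wolsey (1977) and Gu et al. (1999, 2000). It is cheap once the cover, the fixings and the function have been chosen. These choices are made by heuristics, and when the heuristics fail, one does not know whether a violated lifted inequality was missed. In this paper we show that, for functions with polynomially many linear pieces, the combined strength of all these choices can be obtained in polynomial time.

Our main example is the set $S$ of Shebalov and Klabjan (2005), given by

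$$
\begin{aligned}
&\sum_{i\in N^+}x_i-\sum_{i\in N^-}x_i+\sum_{i\in N}b_iy_i\le d\\
&0\le x_i\le u_i+v_iy_i,\qquad y_i\in\{0,1\},\qquad i\in N,
\end{aligned}
\tag{1}
$$

where $N^+$ and $N^-$ partition $N=\{1,\dots,n\}$. After scaling, all data are integers. We assume $u_i\ge0$ and $u_i+v_i\ge0$, while $b_i$ and $v_i$ may have either sign. The case $u=v=0$ is the knapsack set. The case $u=b=0$ is the single node flow set of Padberg et al. (1985) and Van Roy and Wolsey (1986).

It is NP-hard to decide whether a point violates a cover inequality, Klabjan et al. (1998), and the same holds for several strengthenings, Del Pia et al. (2021). A cutting plane method, however, does not need this decision. It can use any valid cut.

**Definition 1.** Let $\mathcal F$ be a family of valid inequalities for a polytope $P$. An algorithm *enforces* $\mathcal F$ if, given a rational point $p^*$, it either returns an inequality that is valid for $P$ and violated by $p^*$, or correctly reports that $p^*$ satisfies every member of $\mathcal F$. For a *polynomial* algorithm we also require a polynomial bound, independent of $p^*$, on the encoding length of the returned inequality.

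We assign to each valid inequality an *order*. It is the number of linear pieces needed to verify the inequality by dynamic programming on the row. Our main result is that all inequalities of order at most $M$ can be enforced in time polynomial in $M$ and the input size. A lifted inequality has small order if its superadditive function and the value functions of its seed have few pieces. The slopes, the breakpoints and the coefficients are otherwise arbitrary. It follows that a linear programming bound at least as strong as the one given by all these inequalities can be computed in polynomial time.

Avoiding a hard separation problem by passing to a larger family is an old idea. Grötschel et al. (1988) use it for clique inequalities, and Letchford (2000) uses it for comb inequalities in planar graphs. For a single row with large coefficients, the closest published guarantees that we know are pseudo-polynomial, approximate, or quasi-polynomial.

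- Kaparis and Letchford (2010) separate extended cover and weight inequalities in pseudo-polynomial time.
- Carr et al. (2000), Faenza et al. (2018), and Bienstock and Zuckerberg (2018) approximately separate knapsack cover inequalities, inequalities of pitch at most two, and inequalities with coefficients bounded by a constant, respectively.
- Bazzi et al. (2017) give quasi-polynomial formulations that approximately imply the knapsack cover and flow cover inequalities. Fiorini et al. (2017) give quasi-polynomial formulations that imply all inequalities of fixed pitch.

Li et al. (2026) note that polynomial separation is unresolved even for the rounding inequalities of the mixed integer knapsack set. We know of no earlier exact polynomial guarantee in which the superadditive function itself is unknown.

Our algorithm borrows three ideas. Cuts from relaxed dynamic programs are studied by Tjandraatmadja and van Hoeve (2019). Refining a state space where the current solution uses it is the idea of Boland et al. (2017). Nesting intersections and convex hulls along a shallow tree appears in Fiorini et al. (2017). What we add is a relaxation whose vertices depend on only $O(n^2)$ states, however many states there are, and over which we can optimize in polynomial time. This allows a binary search for the unknown breakpoints. Sequence independence is what permits the shallow tree: a superadditive function bounds every group of variables, so the groups can be fixed before the inequality is known.

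In Section 2 we define the order and bound it for lifted inequalities. Section 3 presents the algorithm and its use in optimization, and shows that the condition on the seed cannot be dropped. Section 4 treats periodic and multivariate functions. Two technical proofs are in the appendices.

## 2 Valid inequalities

In this section we first rewrite $S$ in a form that keeps the variable upper bounds out of the row. We then bound the order of lifted inequalities.

### 2.1 Basic definitions

Fix a constant $q$. A *block* $X_i$ is the nonempty set of integer points of a rational polytope in at most $q$ variables. It contributes $z_i(p_i)$ to the row, where $z_i$ is a linear function with integer coefficients. For $A\subseteq N$ we write $X_A=\prod_{i\in A}X_i$ and $z_A(p)=\sum_{i\in A}z_i(p_i)$. We study

$$
T=\{p\in X_N: z_N(p)\in D\},\qquad P=\operatorname{conv}T,
\tag{2}
$$

where $D$ is either $\{r\in\mathbb Z:r\le d\}$ or $\{d\}$. We assume $n\ge2$ and let $\nu$ be the total number of variables.

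For $S$ we take $p_i=(x_i,y_i)$ and $z_i=\pm x_i+b_iy_i$. For fixed $y$, the constraints (1) define an integral polytope in $x$. Requiring $x$ to be integer therefore leaves the convex hull unchanged, and $P=\operatorname{conv}S$. The same argument accommodates variable lower bounds, bounded general integer variables, and bounds involving a fixed number of binary variables, provided that different blocks share no variable.

An *interval* is a set of consecutive integers. Let $\Omega_A$ be the interval from $\min_{X_A}z_A$ to $\max_{X_A}z_A$, with $\Omega_\emptyset=\{0\}$. Let $W\ge2$ be an integer of polynomial encoding length that bounds $\sum_i\max_{X_i}|z_i|$ and the absolute values of all coordinates of the blocks.

A function with values in $\mathbb R\cup\{-\infty\}$ *has $M$ pieces* on an interval if the interval can be partitioned into at most $M$ intervals, on each of which the function is affine or identically $-\infty$. Jumps between pieces are allowed.

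We write inequalities as

$$
\sum_{i\in N}h_i(p_i)\le h_0,
\tag{3}
$$

where each $h_i$ is a real affine function, and we put $h_A=\sum_{i\in A}h_i$.

**Definition 2.** A *bounding system* on $C\subseteq N$ is a family of functions $V_A:\Omega_A\to\mathbb R\cup\{-\infty\}$, $A\subseteq C$, with $V_\emptyset(0)=0$ and

$$
h_i(p_i)\le V_{\{i\}}(z_i(p_i))\qquad i\in C,\ p_i\in X_i,
\tag{4}
$$

$$
V_A(r)+V_B(r')\le V_{A\cup B}(r+r')\qquad A\cap B=\emptyset,\ r\in\Omega_A,\ r'\in\Omega_B.
\tag{5}
$$

The system has $M$ pieces if each $V_A$ does. Inequality (3) has *order at most $M$* if there is a bounding system on $N$ with $M$ pieces such that $V_N(r)\le h_0$ for all $r\in D\cap\Omega_N$.

Conditions (4) and (5) give $h_A(p)\le V_A(z_A(p))$ on $X_A$, so such an inequality is valid. Conversely, the functions $\max\{h_A(p):p\in X_A,\ z_A(p)=r\}$ show that every valid inequality has order at most $2W+1$.

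When the row is an inequality, we use the *value functions*

$$
V_A(r)=\max\{h_A(p):p\in X_A,\ z_A(p)\le r\},
\tag{6}
$$

which also form a bounding system.

**Lemma 1.** The maximum of $k\ge1$ functions, each affine on an interval and $-\infty$ elsewhere, has $3k^2$ pieces.

*Proof.* The ends of the $k$ intervals divide the domain into at most $2k+1$ intervals. On each of them the function is $-\infty$ or the maximum of at most $k$ affine functions. $\square$

### 2.2 Sequence independent lifting

Let $h_C\le h_0$ be a seed inequality on $C\subseteq N$. Each block $i\notin C$ is fixed at a point where $z_i=t_i$. We write $t(A)=\sum_{i\in A}t_i$. The lifting function is

$$
f(a)=\min\{h_0-h_C(p):p\in X_C,\ z_C(p)+t(N\setminus C)+a\in D\},
$$

where the minimum of the empty set is $+\infty$.

Let $g:\mathbb Z\to\mathbb R\cup\{-\infty\}$ be *superadditive*, by which we mean $g(0)=0$ and $g(a)+g(a')\le g(a+a')$ for all $a,a'$. Suppose that $g\le f$. A *lifting of the seed by $g$* is any inequality (3) with

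$$
h_i(p_i)\le g(z_i(p_i)-t_i)\qquad i\notin C,\ p_i\in X_i.
\tag{7}
$$

For $S$, this includes every admissible pair of lifting coefficients for $(x_i,y_i)$ under upper, lower and mixed fixings.

We count the pieces of $g$ on $[-2W,2W]$. When all arguments in (7) are nonnegative, $g$ is often specified only on an interval $[0,\bar a]$. We then extend it by $-\infty$ for $a<0$ and by $Ka$ for $a>\bar a$, where $K$ is large enough that $g(a)\le Ka$ on $[0,\bar a]$. This preserves superadditivity and adds two pieces. It also preserves $g\le f$ in the usual case that $f=+\infty$ beyond $\bar a$.

A bounding system on $C$ gives the lower bound

$$
\bar f(a)=\min\{h_0-V_C(r):r\in\Omega_C,\ r+t(N\setminus C)+a\in D\}\le f(a).
$$

For an inequality row and the value functions (6), we have $\bar f=f$.

**Theorem 1.** Suppose that the seed has a bounding system with $M$ pieces, and that $g\le\bar f$ is superadditive and has $M$ pieces. Then every lifting of the seed by $g$ has order at most $12M^4$.

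*Proof.* For $A\subseteq N$ and $r\in\Omega_A$ define

$$
U_A(r)=\max\{V_{A\cap C}(r_1)+g(r_2-t(A\setminus C)):\ r_1\in\Omega_{A\cap C},\ r_2\in\Omega_{A\setminus C},\ r_1+r_2=r\}.
$$

Condition (4) for $U$ follows from (4) for $V$ and from (7). To obtain (5), add the maximizers for two disjoint sets and use (5) for $V$ and the superadditivity of $g$.

Let $r\in D\cap\Omega_N$, let $(r_1,r_2)$ attain $U_N(r)>-\infty$, and put $a=r_2-t(N\setminus C)$. Then $g(a)\le\bar f(a)\le h_0-V_C(r_1)$, so $U_N(r)\le h_0$.

It remains to count pieces. Restrict $r_1$ and $r_2$ to one finite piece each. As $r$ increases, it is optimal to increase first the argument with the larger slope. The restricted maximum thus consists of at most two affine pieces. Hence $U_A$ is the maximum of at most $2M^2$ functions as in Lemma 1. $\square$

The functions $U_A$ are again a bounding system. The theorem can therefore be repeated for a fixed number of lifting phases, with a different superadditive function in each phase.

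### 2.3 Cover and flow cover inequalities

We now give bounding systems for three families of seeds. The first consists of the cover inequalities $\sum_{i\in C}y_i\le|C|-1$ of the knapsack set.

The second consists of the generalized flow cover inequalities of Van Roy and Wolsey (1986), for $u=b=0$. Choose $C^+\subseteq N^+$, $C^-\subseteq N^-$ and $L\subseteq N^-\setminus C^-$ with $\lambda=v(C^+)-v(C^-)-d>0$. The inequality is

$$
\sum_{i\in C^+}\big(x_i+(v_i-\lambda)^+(1-y_i)\big)-\sum_{i\in L}\lambda y_i-\sum_{i\in N^-\setminus(C^-\cup L)}x_i\le d+v(C^-).
\tag{8}
$$

Here $C=C^+\cup(N^-\setminus C^-)$. The arcs of $C^-$ are fixed at capacity, and those of $N^+\setminus C^+$ at zero.

The third consists of the flow cover inequalities of Shebalov and Klabjan (2005) for the general set $S$. Choose $C\subseteq N^+$ and fix the other blocks. For $i\in C$ let $t_i=\max_{X_i}z_i$ and $w_i=|b_i+v_i|$. Put $\xi_i=1-y_i$ if $b_i+v_i\ge0$, and $\xi_i=y_i$ otherwise. Then $z_i\le t_i-w_i\xi_i$ on $X_i$. If $\lambda=t(N)-d>0$, the inequality is

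$$
\sum_{i\in C}\big(z_i-t_i+(w_i-\lambda)^+\xi_i\big)\le-\lambda.
\tag{9}
$$

Shebalov and Klabjan show that its lifting function is NP-hard to compute. Let $\ell$ be the number of $i\in C$ with $w_i>\lambda$, and let $\sigma_k$ be the sum of the $k$ largest $w_i$, $i\in C$. We use the staircase function

$$
f_0(a)=\min_{0\le k\le\ell}\max\{(k-1)\lambda,\ a-\sigma_k+k\lambda\}.
\tag{10}
$$

It has the form of the classical flow cover lifting function in Gu et al. (1999).

**Proposition 1.**

1. The value functions of a cover inequality have $n+1$ pieces.
2. The value functions of (8) have $O(n^2)$ pieces.
3. Inequality (9) has a bounding system with $O(n^2)$ pieces for which $\bar f\ge f_0$.

*Proof.* 1. Each value function is nondecreasing and takes values in $\{0,\dots,n\}$.

2. Fix $A\subseteq C$. Start with the arcs of $A\cap C^+$ at capacity and the other arcs of $A$ closed. Up to a constant, $-V_A(r)$ is the least cost of decreasing $z_A$ by at least $\max\Omega_A-r$, where cost means decrease in $h_A$.

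An arc may offer a *linear* option, which decreases $z_i$ by up to $v_i$ at unit cost. It may also offer a *fixed* option, which decreases $z_i$ by $v_i$ at cost $\lambda$. Arcs of $L$ offer only the fixed option. Arcs of $C^+$ with $v_i>\lambda$ offer both, and we call them *large*. The other arcs offer only the linear option; let $s$ be their total capacity.

In an optimal solution, shift the linear amounts among the large arcs until at most one of them is partially used. Any large arc whose linear amount exceeds $\lambda$ can then switch to its fixed option. We may therefore assume that the large arcs contribute at most $\lambda$ through linear options.

Let $F$ be the set of arcs that use the fixed option. The available linear amount is then $s+\lambda$ if some large arc is outside $F$, and $s$ otherwise. For each of these two cases and each value of $|F|$, it is best to maximize $v(F)$. This leaves at most $2(n+1)$ candidates for $F$. With candidate $F$, a decrease of at least $a$ costs $\lambda|F|+(a-v(F))^+$, on the interval of $a$ for which the available amount suffices. Lemma 1 applies with $k=4(n+1)$.

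3. Let $A^+=\{i\in A:w_i>\lambda\}$ and define

$$
V_A(r)=\max_{F\subseteq A^+}\ \min\{-\lambda|F|,\ r-t(A)+w(F)-\lambda|F|\}.
$$

For (4), take $F=\{i\}$ if $w_i>\lambda$ and $\xi_i=1$, and $F=\emptyset$ otherwise. Condition (5) holds because a sum of two minima is at most the minimum of the corresponding sums. For each value of $|F|$ only the largest $w_i$ matter, so Lemma 1 applies with $k=2(n+1)$.

Finally, the formula for $V_C$ is nondecreasing on all integers. Therefore $\bar f(a)\ge-\lambda-V_C(t(C)-\lambda-a)=f_0(a)$. $\square$

**Example.** Consider $x_1+x_2+x_3+x_4\le15$ with $0\le x_i\le v_iy_i$ and $v=(9,5,3,13)$. The cover $C=\{1,2,3\}$ has $\lambda=2$. For $a\ge0$, the function $f_0$ alternates between slopes $0$ and $1$, with breakpoints $7,9,12,14,15$, and it is superadditive there. The line through $(7,0)$ and $(12,2)$ lies below it on $[0,13]$ and gives the lifting

$$
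x_1+x_2+x_3+7(1-y_1)+3(1-y_2)+(1-y_3)+\tfrac25x_4-\tfrac{14}5y_4\le15.
$$

With larger capacities, such inequalities have arbitrarily long coefficients. The bound on their order depends only on $n$. $\square$

## 3 Enforcing inequalities via nested relaxations

In this section we first state the main result. We then describe the relaxation and the algorithm that prove it.

### 3.1 The main result

**Theorem 2.** Fix $q$. There is a deterministic algorithm that, given a set $T$ of the form (2) and an integer $M$, enforces all inequalities of order at most $M$. Its running time is polynomial in $M$ and the encoding lengths of $T$ and $p^*$. The encoding length of a returned inequality is polynomial in that of $T$.

Theorem 1 and Proposition 1 give the following consequence.

**Corollary 1.** Each of the following families can be enforced in time polynomial in $M$ and the input size. In each case $g$ ranges over all superadditive functions with $M$ pieces that satisfy the stated bound.

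1. For the knapsack set, all liftings of all cover inequalities by functions $g\le f$.
2. For the single node flow set, all liftings of all inequalities (8) by functions $g\le f$.
3. For $S$, all liftings of all inequalities (9) by functions $g\le f_0$. $\square$

The functions used for covers by Gu et al. (2000) and Prasad et al. (2024) have $O(n)$ pieces in their piecewise linear forms. So does the function used for simple generalized flow covers by Gu et al. (1999). The resulting families are therefore enforced in polynomial time.

### 3.2 The nested relaxation

Fix a binary tree of height $\lceil\log_2n\rceil$ whose leaves are the blocks and whose other nodes have two children each. We identify a node with the set of blocks below it. For every node $A\ne N$ we maintain a partition of $\Omega_A$ into intervals, called *cells*. The root has the single cell $D\cap\Omega_N$, which we may assume to be nonempty.

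For a leaf $i$ and one of its cells $I$, let

$$
R(i,I)=\operatorname{conv}\{p_i\in X_i:z_i(p_i)\in I\}.
$$

For a node $A$ with children $B,B'$, and for cells $I,J,J'$ of $A,B,B'$, respectively, let

$$
Q(I,J,J')=\{p\in R(B,J)\times R(B',J'):\min I\le z_A(p)\le\max I\},
$$

$$
R(A,I)=\operatorname{conv}\bigcup_{J,J'}Q(I,J,J').
\tag{11}
$$

We write $R$ for the polytope at the root. By induction, $R(A,I)$ contains every $p\in X_A$ with $z_A(p)\in I$. Hence $P\subseteq R$.

**Definition 3.** We define derivable points recursively.

- A point is *derivable* in $(i,I)$ if it belongs to $X_i$ and has $z_i\in I$.
- A *mixture* in $(B,J)$ is either a derivable point in $(B,J)$, or a convex combination of two such points with different values of $z_B$. In the second case the value of $z_B$ at the combination must be an integer.
- Let $A$ have children $B,B'$. A point $p$ is *derivable* in $(A,I)$ if $z_A(p)\in I$ and $p=(p_B,p_{B'})$, where $p_B$ and $p_{B'}$ are mixtures in some $(B,J)$ and $(B',J')$.

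A *derivation* records all these choices. It *uses* the cells in which its mixtures are formed.

A derivable point in $(A,I)$ lies in $R(A,I)$. A derivation at height $k$ consists of two mixtures and at most four derivations of smaller height. It therefore has at most

$$
\tfrac23(4^k-1)<3n^2
\tag{12}
$$

mixtures in total. The weights of each mixture have a denominator of at most $2W$. The coordinates of a derivable point thus have a common denominator of at most $\Delta=(2W)^{3n^2}$. Neither bound depends on the number of cells.

**Proposition 2.** Every vertex of $R$ is derivable. Given a rational vector $c$, we can find a derivable maximizer of $cp$ over $R$ together with a derivation, or detect that $R$ is empty. The running time is polynomial in the number of cells and the encoding lengths of $T$ and $c$.

The proof is in Appendix A. The next lemma connects derivations with bounding systems.

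**Lemma 2.** Let $(V_A)$ be a bounding system on $N$, and let $p$ be derivable in $(A,I)$. Suppose that for every node $B$, each cell of $B$ used by the derivation lies within one piece of $V_B$. Then $h_A(p)\le V_A(z_A(p))$.

*Proof.* At a leaf this is (4). Otherwise let $p=(p_B,p_{B'})$ with $p_B=\theta a+(1-\theta)a'$, where $a$ and $a'$ are derivable in $(B,J)$ and possibly equal. By induction the claim holds for $a$ and $a'$. In particular, $V_B$ is not $-\infty$ on $J$, so it is affine there. Since $z_B(p_B)\in J$, we obtain

$$
h_B(p_B)\le\theta V_B(z_B(a))+(1-\theta)V_B(z_B(a'))=V_B(z_B(p_B)).
$$

The same holds for $B'$, and (5) completes the proof. $\square$

### 3.3 The refinement algorithm

We use the equivalence of optimization and separation in the following form, see Grötschel et al. (1988), Sections 6.4 and 6.5. Suppose that a polytope in $\mathbb R^\nu$ has an optimization oracle whose answers have encoding length at most $\varphi$. Given $p^*$, an oracle-polynomial algorithm produces one of the following:

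- a valid inequality that is violated by $p^*$ and has encoding length polynomial in $\nu$ and $\varphi$;
- a representation of $p^*$ as a convex combination of at most $\nu+1$ answers of the oracle.

*Proof of Theorem 2.* Start with one cell at every node, and let $\Lambda=\lceil\log_2(2W+1)\rceil$. Perform the following round $2nM\Lambda+1$ times.

1. Apply the result above to $R$ and $p^*$, with the oracle of Proposition 2. If it gives a violated inequality, return that inequality and stop. If $R$ is empty, return $0\le-1$ and stop.
2. Otherwise $p^*$ is a convex combination of at most $\nu+1$ derivable points with known derivations. Split every cell that is used by these derivations and has at least two elements into two intervals whose sizes differ by at most one.

If all rounds are completed, report that $p^*$ satisfies every inequality of order at most $M$.

By (12), a round adds at most $3n^2(\nu+1)$ cells. There are thus $O(\nu n^3M\Lambda)$ cells at any time, and the running time is polynomial. A returned inequality is valid because $P\subseteq R$. Its encoding length is polynomial in $\nu$ and $\log\Delta$.

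It remains to justify the final report. Fix an inequality of order at most $M$ and a bounding system that shows this. A *break* at a node $A\ne N$ is a pair $\{r,r+1\}\subseteq\Omega_A$ whose elements belong to different pieces of $V_A$. The tree has fewer than $2n$ nodes, so there are fewer than $2nM$ breaks. A cell that contains no break of its node lies within one piece.

At any time a break is contained in at most one cell. This cell has at most $2W+1$ elements initially, and it is halved in every round that uses it. A given break is therefore contained in a used cell in at most $\Lambda$ rounds.

It follows that in some round no used cell contains a break. By Lemma 2, every derivable point $p$ in the convex combination of that round satisfies $h_N(p)\le V_N(z_N(p))\le h_0$. Hence $p^*$ satisfies the inequality. $\square$

The algorithm uses $M$ only to decide when to stop. If $p^*\notin P$ and the rounds simply continue, it finds a cut in time polynomial in the input size and the smallest order of a violated inequality.

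The proof also applies to a coordinate projection of $P$ and to inequalities that involve only the retained coordinates. In step 1 we use the projection of $R$, over which we optimize by giving the other coordinates zero cost.

### 3.4 Optimization

An enforcing algorithm is not a separation oracle for a fixed convex set, since it may cut off points that satisfy the whole family. It is nevertheless sufficient for computing bounds.

**Proposition 3.** Let $E$ be a rational polytope given by inequalities. Consider polytopes $P_1,\dots,P_k$, each imposed on a rational affine image of the variables, and families $\mathcal F_1,\dots,\mathcal F_k$ for them that are enforced in polynomial time. Given an integer vector $c$, we can add inequalities valid for the $P_j$ to $E$, in polynomial time, so that the resulting polytope $E'$ has one of two properties. Either $E'$ is empty, or we also obtain a point $\bar p\in E$ that satisfies all the families and

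$$
\max\{cp:p\in E'\}\le c\bar p.
$$

Thus the bound from $E'$ is at least as strong as the bound from adding every member of every family.

*Proof.* Call a point *accepted* if it lies in $E$ and no enforcing algorithm returns a cut. For a rational $\gamma$, run the ellipsoid algorithm of Grötschel et al. (1988) that tests whether a rational polyhedron is empty. Answer its queries with the constraints of $E$, the constraint $cp\ge\gamma$, and the enforcing algorithms. Stop at the first accepted point with $cp\ge\gamma$.

If no such point occurs, all answers are consistent with the empty polyhedron, so the algorithm reports emptiness in polynomial time. The answers are also consistent with the polyhedron defined by the returned inequalities, which is therefore empty. Each run thus gives an accepted point of value at least $\gamma$, or cuts after which no point of $E'$ has value at least $\gamma$. We keep all cuts in $E'$.

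The cuts have uniformly bounded encoding length. Hence the optimal value $\zeta$ over any nonempty $E'$ has denominator at most some $H$ of polynomial encoding length. Bisection on $\gamma$ either makes $E'$ empty or gives $\gamma_1<\gamma_2<\gamma_1+H^{-2}$, an accepted point of value at least $\gamma_1$, and $\zeta<\gamma_2$.

Run the algorithm once more with $\gamma=\zeta$. If it accepts a point, we are done. Otherwise $E'$ becomes empty, or its optimal value falls by at least $H^{-2}$ and so lies below $\gamma_1$. $\square$

### 3.5 A note on the exact lifting function

In the third part of Corollary 1 we require $g\le f_0$, whereas validity requires only $g\le f$. Some such restriction is necessary.

**Proposition 4.** Unless P = NP, no polynomial algorithm enforces all liftings of the inequalities (9) by superadditive functions $g\le f$ with four pieces, even when $u=v=0$.

*Proof.* Take a subset sum instance with target $s\ge1$ and positive sizes at most $s$. Add four items of size $s+1$, which does not change the answer. Let $C$ be the resulting set of items and let $b_i$ be their sizes. Consider the row

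$$
\sum_{i\in C}b_iy_i+(s+1)y_0\le d,\qquad d=2s+1,
$$

and fix $y_0=0$. Then $\lambda\ge2s+3>b_i$ for all $i\in C$, so (9) is equivalent to $\sum_Cb_iy_i\le d$. Its lifting function is nonnegative, nondecreasing, and infinite beyond $d$. If no subset has sum $s$, then $f(s+1)\ge s+2$.

Let $g(a)$ be $-\infty$ for $a<0$, $0$ for $0\le a\le s$, $s+2$ for $s<a\le d$, and $2a$ for $a>d$. This function is nondecreasing and satisfies $g(a)\le2a$. Two arguments larger than $s$ have a sum larger than $d$. Hence $g$ is superadditive.

If no subset has sum $s$, then $g\le f$, and

$$
\sum_{i\in C}b_iy_i+(s+2)y_0\le d
$$

belongs to the family. If some subset has sum $s$, the left-hand side equals $d+1$ at a feasible point. Apply Proposition 3 to the unit cube with this objective. The resulting bound is at most $d$ exactly when no subset has sum $s$. $\square$

The dependence on $M$ is also needed. Every valid inequality has order at most $2W+1$, so a running time polynomial in $\log M$ would solve the knapsack problem.

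## 4 Periodic and multivariate functions

In this section we extend the result to two kinds of functions that Theorem 2 does not handle efficiently as stated.

### 4.1 Periodic functions

Lifting with arguments of both signs often uses a function that repeats itself. Such a function may have exponentially many pieces on $[-2W,2W]$. If the period is given, only the pieces within one period count.

**Theorem 3.** Let $D=\{d\}$, and let a positive integer $\delta$ be part of the input. Consider all inequalities

$$
\sum_{i\in N}h_i(p_i)\le g(d-t(N)),\qquad\text{where }h_i(p_i)\le g(z_i(p_i)-t_i)\text{ on }X_i.
\tag{13}
$$

Here $t\in\mathbb Z^N$ is arbitrary, and $g:\mathbb Z\to\mathbb R$ is any superadditive function that satisfies $g(a+\delta)=g(a)+g(\delta)$ and has $M$ pieces on $[0,\delta-1]$. This family can be enforced in time polynomial in $M$ and the input size.

*Proof.* Define new blocks

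$$
X_i'=\{(p_i,k_i):p_i\in X_i,\ k_i\in\mathbb Z,\ 0\le z_i(p_i)-\delta k_i\le\delta-1\},\qquad z_i'=z_i-\delta k_i.
$$

Add a block $k_0\in\{-n,\dots,0\}$ with $z_0'=\delta k_0$. Let $T'$ be defined by the row $\sum_{i=0}^nz_i'=d-\delta\lfloor d/\delta\rfloor$. The projection of $T'$ onto the $p$ variables contains $T$.

Fix an inequality (13) and put $\rho=g(\delta)/\delta$. The function $\hat g(a)=g(a)-\rho a$ is superadditive and has period $\delta$. For $i\in N$ let $\hat h_i=h_i-\rho(z_i-t_i)$. For the added block let $\hat h_0=0$ and $t_0=0$. Then $\hat h_i\le\hat g(z_i'-t_i)$ on every new block, so the functions $\hat g(r-t(A))$ form a bounding system for $T'$.

The domain of each of these functions meets at most $2n+1$ periods. Therefore

$$
\sum_{i\in N}\hat h_i(p_i)\le\hat g(d-t(N))
\tag{14}
$$

has order at most $(2n+1)M$ for $T'$. It involves only $p$, and it is equivalent to (13) when $z_N(p)=d$.

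The algorithm first checks $z_N(p^*)=d$ and returns a violated side of this equation if there is one. It then applies Theorem 2, with $q+1$ in place of $q$, to the projection of $\operatorname{conv}T'$. $\square$

For an inequality row we add a slack block, with $h=0$ and $t=0$. This is allowed in (13) whenever $g$ is nondecreasing.

The main case is the rounding function

$$
G(a)=\lambda\lfloor a/\delta\rfloor+\big(a-\delta\lfloor a/\delta\rfloor-\delta+\lambda\big)^+,\qquad 0<\lambda<\delta,
$$

which is the type of function used in Section 4 of Shebalov and Klabjan (2005). Consider (9) with $\delta=\max_{i\in C}w_i>\lambda$. The slopes of $G$ are $0$ and $1$, and $G(-w_i)=-\min\{w_i,\lambda\}$. Since $z_i-t_i\le-w_i\xi_i$, we obtain

$$
G(z_i-t_i)\ge G(-w_i\xi_i)+z_i-t_i+w_i\xi_i=z_i-t_i+(w_i-\lambda)^+\xi_i.
$$

Moreover, $G(d-t(N))=G(-\lambda)=-\lambda$. Every lifting of (9) by $G$ is therefore of the form (13). As $\delta$ has at most $n$ possible values, we obtain the following.

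**Corollary 2.** For $S$, the liftings of all inequalities (9) by the rounding function with period $\delta=\max_{i\in C}w_i>\lambda$ can be enforced in polynomial time. $\square$

Theorem 3 also applies to the complemented rounding inequalities of Marchand and Wolsey (2001) with a given divisor, over all bound substitutions and complementations. More generally, for a given scaling of a row with bounded variables, it applies simultaneously to all group cuts of Gomory and Johnson (1972) whose functions have $M$ pieces per period.

### 4.2 Multivariate functions

Shebalov and Klabjan (2005) point to multivariate lifting functions as a further difficulty. Constraints inside a block do not increase the dimension of our functions, but several linking rows do.

Let $z_i$ now take values in $\mathbb Z^m$, and let $T=\{p\in X_N:z_N(p)\le d\}$. For blocks of the type in (1), continuous variables can again be taken integer after scaling by the product of the absolute values of the nonzero subdeterminants of their columns. This factor has polynomial encoding length for fixed $m$.

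A function $V:\mathbb R^m\to\mathbb R\cup\{-\infty\}$ has *complexity $(M,K)$* if there are at most $M$ halfspaces $\{r:\alpha r\le\alpha_0\}$, with integer data of absolute value at most $K$, such that $V$ is concave on each class of points that belong to exactly the same halfspaces. This includes discontinuous piecewise linear functions.

Inequality (3) has *order $(M,K)$* if there are functions $V_A$ of this complexity that satisfy (4), satisfy (5) for all real arguments, and have $V_N(r)\le h_0$ for $r\le d$.

For example, let $g$ be nondecreasing and superadditive on $\mathbb R^m$, of complexity $(M,K)$, and let each $t_i$ be a value of $z_i$ on $X_i$. The functions $g(r-t(A))$ show that (13) has order $(M,K(1+mW))$, where $W$ now bounds every row.

**Theorem 4.** Fix $m$ and $q$. There is a randomized algorithm that, given $T$, $M$ and $K$, enforces all inequalities of order $(M,K)$. Its answer is always correct. Its expected running time is $(\Sigma M\log(2K))^{O(\log n)}$, where $\Sigma$ is the encoding length of $T$ and $p^*$.

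The proof is in Appendix B. A hyperplane crosses many cells, so halving cells is no longer enough. We replace it by the reweighting method of Clarkson (1995).

## 5 Conclusion

For a single row with bounded variables, we show that all sequence independent liftings can be enforced at once in polynomial time, as long as the superadditive function and a bounding system that justifies it have polynomially many pieces. Neither the cover nor the function has to be found. Without a condition of this kind on the seed, the task is NP-hard.

The algorithms rely on the ellipsoid method, and we make no claim about their practical speed. The returned cuts need not be lifted inequalities or facets of $P$. It would be interesting to know whether Theorem 4 holds with polynomial running time, already for two rows.

## A Proof of Proposition 2

We may assume that $c$ is integer. At each node we use its restriction to the variables of that node.

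Let $A$ have children $B,B'$, let $J,J'$ be cells of the children, and let $e$ be an end of a cell of $A$. A *boundary point* for $(A,J,J',e)$ is a maximizer of $cp$ over

$$
\{p\in R(B,J)\times R(B',J'):z_A(p)=e\}
\tag{15}
$$

whose two components are mixtures in $(B,J)$ and $(B',J')$. Since $z_A$ is constant on (15), a boundary point maximizes $cp-\mu z_A(p)$ over (15) for every $\mu$. It can therefore be computed once and reused for all multipliers.

We prove two statements together by induction on the height of $A$.

1. We can compute a boundary point for every nonempty set (15) at $A$, and recognize the empty sets.
2. Given the boundary points at and below $A$ and a rational $\mu$, one pass through the subtree finds a derivable maximizer of $cp-\mu z_A(p)$ over every nonempty $R(A,I)$.

The second statement holds for every $c$, so it implies that all vertices of $R(A,I)$ are derivable.

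*The pass.* At a leaf we solve an integer program in at most $q$ variables, which takes polynomial time by Lenstra (1983).

At any other node $A$, suppose that maximizers for all cells of the children have been stored. Fix $I,J,J'$ with $R(B,J)$ and $R(B',J')$ nonempty, and let $p$ be the pair of their maximizers. Then $p$ is optimal over the product.

If $z_A(p)\in I$, then $p$ is derivable and optimal over $Q(I,J,J')$. Suppose that $z_A(p)>\max I$. The segment from any point of $Q(I,J,J')$ to $p$ contains a point with $z_A=\max I$ whose objective value is at least as large. Hence the boundary point for $e=\max I$ is optimal over $Q(I,J,J')$, and it is derivable. If that boundary point does not exist, $Q(I,J,J')$ is empty. The case $z_A(p)<\min I$ is symmetric.

The best of these points over all $J,J'$ is optimal over $R(A,I)$. The pass examines each triple of cells once, so it takes polynomial time.

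*The boundary points.* Fix $(A,J,J',e)$ with both factors nonempty. By induction, their vertices are derivable, and passes below $A$ give derivable maximizers for any $\mu$.

For each factor, the optimal value of $cp-\mu z(p)$ is a convex piecewise linear function of $\mu$. Its breakpoints have the form

$$
\frac{ca-ca'}{z(a)-z(a')}
$$

for vertices $a,a'$ with different integer values of $z$. They have absolute value at most $2W\|c\|_1$ and denominator at most $H=2W\Delta^2$. Any two distinct breakpoints, from either factor, thus differ by at least $H^{-2}$.

Start with $\mu_1=-2W\|c\|_1-1$ and $\mu_2=-\mu_1$, and compute pairs of maximizers $p^1,p^2$ for these multipliers. They attain the largest and the smallest value of $z_A$ on the product, respectively. Hence (15) is empty unless

$$
z_A(p^1)\ge e\ge z_A(p^2).
\tag{16}
$$

Assume (16) and bisect $[\mu_1,\mu_2]$. If the maximizer at the midpoint has $z_A\ge e$, it replaces $p^1$ and the midpoint replaces $\mu_1$. Otherwise they replace $p^2$ and $\mu_2$. This preserves (16).

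After polynomially many passes we have $\mu_2-\mu_1<H^{-2}$, so $[\mu_1,\mu_2]$ contains at most one breakpoint. Let $\mu^*$ be that breakpoint, or any point of $[\mu_1,\mu_2]$ if there is none. A maximizer for a multiplier that is not a breakpoint remains optimal up to the adjacent breakpoints. All four components of $p^1$ and $p^2$ are therefore optimal in their factors for $\mu^*$.

Since $\mu_1<\mu_2$, we have $z_B(p^2)\le z_B(p^1)$ and $z_{B'}(p^2)\le z_{B'}(p^1)$. These four values are integers. By (16) we can choose integers

$$
r\in[z_B(p^2),z_B(p^1)],\qquad r'\in[z_{B'}(p^2),z_{B'}(p^1)],\qquad r+r'=e.
$$

Form a mixture of $p_B^1$ and $p_B^2$ with $z_B=r$, using $p_B^1$ alone if their values of $z_B$ agree. Do the same in $B'$ with $r'$. The resulting pair lies in (15) and maximizes $cp-\mu^*z_A(p)$ over the whole product. It is thus a boundary point. This completes the induction.

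We compute and store the boundary points from the leaves upward. There are polynomially many of them, and each requires polynomially many passes. A pass only reads stored boundary points and starts no further bisection. By (12), all stored points and derivations have polynomial size. A final pass with $\mu=0$ proves the proposition. $\square$

## B Proof of Theorem 4

Let $\mathcal H$ be the set of integer vectors $(\alpha,\alpha_0)\in[-K,K]^{m+1}$, viewed as halfspaces. A halfspace *separates* two points if it contains exactly one of them. Put

$$
\beta=2nM,\qquad \kappa=m(\nu+1)(2m+2)^{\lceil\log_2n\rceil},\qquad \varepsilon=\frac1{2\beta\kappa}.
$$

For fixed $m$, the number $\kappa$ is polynomial in the input size. Give every member of $\mathcal H$ weight $1$, and use the tree of Section 3.2. A round has four steps.

*Step 1: Sampling.* Draw $s$ halfspaces independently, with probabilities proportional to their weights. The halfspaces that separate a given pair of points form the symmetric difference of two halfspaces in $(\alpha,\alpha_0)$-space. These sets have VC dimension bounded in terms of $m$. By the ε-net theorem of Haussler and Welzl (1987), we can choose $s=O(\varepsilon^{-1}\log\varepsilon^{-1})$ so that the following holds with probability at least $1/2$:

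> If no sampled halfspace separates two points, then the halfspaces that separate them have at most an $\varepsilon$ fraction of the total weight.

A *cell* is a nonempty polyhedron obtained by imposing either $\alpha r\le\alpha_0$ or $\alpha r\ge\alpha_0+1$ for each sampled halfspace. There are $O(s^m)$ cells, and they cover $\mathbb Z^m$. No sampled halfspace separates two points of one cell. We use these cells at every node except the root, whose only cell is $\{r:r\le d\}$.

*Step 2: The relaxation.* Define $R(A,I)$ by (11), with the constraint $z_A(p)\in I$ in $Q(I,J,J')$. Again $P\subseteq R$.

The polytopes at the leaves are integer hulls in fixed dimension, and they can be computed in polynomial time, Hartmann (1989). The convex hull of a union of polytopes has an extended formulation of size linear in the total size of their formulations, up to terms polynomial in the dimension, Balas (1998). Each level of the tree thus multiplies the size by a polynomial factor. All $R(A,I)$ have extended formulations of size $(\Sigma M\log(2K))^{O(\log n)}$.

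If $p^*\notin R$, linear programming duality gives a cut. We return it and stop.

*Step 3: Decomposition.* Otherwise write $p^*$ as a convex combination of at most $\nu+1$ vertices of $R$. We decompose each vertex recursively.

A vertex $p$ of $R(A,I)$ is a vertex of some $Q(I,J,J')$, and we find $J,J'$ by linear programming. The smallest face of $R(B,J)$ that contains $p_B$ has dimension at most $m$. Otherwise $p_B$ could move both ways along a direction of that face with $z_B$ unchanged, and $p$ would not be a vertex. Hence $p_B$ is a convex combination of vertices $a^0,\dots,a^j$ of $R(B,J)$ with $j\le m$. We *record* the pairs $(z_B(a^0),z_B(a^k))$ for $1\le k\le j$. We do the same for $B'$, and continue with all these vertices.

A vertex at height $k$ leads to at most $(2m+2)^k$ convex combinations. We therefore record at most $\kappa$ pairs, each within one cell.

A point of a polytope can be written as a convex combination of affinely independent vertices in time polynomial in the encoding lengths of the point and of an extended formulation, see Grötschel et al. (1988), Section 6.5. Apart from $p^*$, every point that we decompose is a component of a vertex of some $R(A,I)$. Its encoding length is thus polynomial in the size of the formulations in Step 2.

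*Step 4: Reweighting.* Let $\mathcal H'$ be the set of halfspaces that separate a pair recorded in this round. If $\mathcal H'$ has at most a $1/(2\beta)$ fraction of the total weight, call the round *successful* and double the weight of every member of $\mathcal H'$. Otherwise change nothing. Since $\kappa\varepsilon=1/(2\beta)$, each round returns a cut or is successful with probability at least $1/2$.

After $\tau=\lceil6\beta\ln|\mathcal H|\rceil$ successful rounds, report that $p^*$ satisfies all inequalities of order $(M,K)$.

*Correctness.* Suppose that the algorithm makes this report although $p^*$ violates such an inequality. Let $\mathcal H^*$ consist of the halfspaces that define its functions $V_A$ at the nodes of the tree. Then $|\mathcal H^*|\le\beta$.

In every round, some member of $\mathcal H^*$ separates a recorded pair. Otherwise, in each convex combination of Step 3, the points $z_B(a^0),\dots,z_B(a^j)$ lie in one convex class on which $V_B$ is concave. The induction of Lemma 2, with Jensen's inequality in place of the final equality, then shows that $p^*$ satisfies the inequality.

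After $\tau$ successful rounds, some member of $\mathcal H^*$ has therefore been doubled at least $\tau/\beta$ times. Comparing its weight with the total weight gives

$$
2^{\tau/\beta}\le|\mathcal H|\Big(1+\frac1{2\beta}\Big)^\tau\le|\mathcal H|\,e^{\tau/(2\beta)}.
$$

Thus $\tau\le\beta\ln|\mathcal H|/(\ln2-\tfrac12)<6\beta\ln|\mathcal H|$, a contradiction.

*Running time.* The expected number of rounds is at most $2\tau$. The weights are stored implicitly. The at most $2\kappa\tau$ points recorded in successful rounds define an arrangement of hyperplanes in $(\alpha,\alpha_0)$-space. It has polynomially many faces, and the weight is constant on each of them. Adding the points of the current round makes membership in $\mathcal H'$ constant on each face as well.

The integer points of a rational polytope in fixed dimension can be counted in polynomial time, Barvinok (1994). This gives the weight of every face, and counting together with bisection on the coordinates gives exact sampling. The expected time of a round is therefore polynomial in the size of the formulations in Step 2, which proves the stated bound. $\square$
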